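# Zeroth-Order Shrinkage in Finite Dimensions: Risk Domination and Descent Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking a zeroth-order (ZO) gradient estimate can lower its squared error while also lowering the descent available at the best step size. For averages of several sphere directions, this separation was known for one ridge rule, with the number of directions $m$ fixed and the dimension $r$ sufficiently large. We prove it for every $r\ge3$ and every $m\ge1$, and we generalize both of its parts. Ridge shrinkage strictly reduces risk for every anchor, and the threshold $r=3$ for this property is exact. Every nonlinear rule whose retention factor increases with distance from the anchor strictly reduces optimized isotropic descent, provided the anchor has nonpositive inner product with the gradient. That half-space of anchors is maximal. At zero anchor, the loss holds for all such rules and all $m$ exactly when the curvature along the gradient is at least the mean curvature. For the original rule, the relative loss has order $r/[m(m+r)]$ throughout, and we find its leading constant as $m\to\infty$, uniformly in $r$.

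## 1 Introduction

Zeroth-order methods build an update from a few directional differences. Their low memory use has made them an option for fine-tuning language models (Malladi et al., 2023), but their variance grows with dimension. Stein shrinkage is a standard response to such variance and has been proposed for stochastic gradients (Arashi & Amintoosi, 2026). An optimizer can already rescale its update through the step size, however. Shrinkage helps only if it contributes something that rescaling does not.

Anonymous (2026) showed that its contribution can be negative. For a ridge rule applied to an average of $m$ iid sphere estimates, that paper finds lower risk together with lower optimized descent as $r\to\infty$ with $m$ fixed. Its explicit sufficient dimensions are $131072$ for $m=4$ and $524288$ for $m=16$, although its simulations show the effect at $r=64$. The argument uses near-orthogonality of the directions. It leaves open what happens in moderate dimensions, when $m$ is comparable to $r$ or larger, and for other rules.

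We answer these questions with exact inequalities. After conditioning on all directions but one, the squared distance from the update to the anchor is a quadratic form in the remaining direction, with at most three distinct eigenvalues. The order of these eigenvalues determines the sign of the descent comparison. Bounds on the corresponding weighted moments determine the sign of the risk comparison.

**Contributions.** First, we prove that ridge shrinkage reduces risk for all $r\ge3$, all $m\ge1$, and all anchors. The bound is explicit and always negative, and we identify the supremum of the shrinkage strengths for which such domination is possible.

Second, we prove a descent loss for the whole class of monotone rules. This gives the separation in every dimension in which the original rule is nontrivial. Converses show that the conditions on anchor, curvature, and monotonicity are needed.

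Third, we quantify the loss for the original rule. One formula covers fixed dimension, proportional growth, and dimension much larger than a growing direction count.

## 2 Related work

The closest work is Anonymous (2026), from which we take the model, the ridge rule, and the two criteria. Its Theorem 4.2 is the asymptotic separation, recalled in Section 3.2. Its Theorem C.1 treats one direction and zero anchor in finite dimensions, through an identity that fails for $m\ge2$. Its Theorem 4.1 bounds risk using a Stein kernel and includes a positive fluctuation term, so that bound need not be negative. Our results extend the single-direction comparison to all batches and remove the fluctuation term, under a stronger restriction on the shrinkage parameters that the original rule satisfies.

The risk question descends from Stein (1956) and James & Stein (1961). For correlated Gaussian noise, the quantity $\operatorname{tr}\Sigma-2\|\Sigma\|_{\rm op}$ governs shrinkage (Bock, 1975), and Fathi et al. (2022) obtain non-Gaussian versions through Stein kernels. A sphere ZO estimate is skewed, and its noise law depends on the target. We show that the same quantity nevertheless gives the exact limit on shrinkage strength.

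Other nonlinear or guided ZO updates have different aims. Clipping has been studied for heavy-tailed noise (El Bakkali et al., 2026) and for its effect on the learned solution (Gollapudi et al., 2026). Auxiliary directions can guide the estimator (Maheswaranathan et al., 2019; Ryabchenko et al., 2026). Here the queries are exact, and only the processing of their average varies.

Two of our tools come from elsewhere. The weighted moments of a spherical quadratic form also describe the spatial sign covariance matrix. We use the coordinate-exchange argument and the integral representation found in Dürre et al. (2016, Propositions 2 and 3). Bounding a ratio of hypergeometric integrals through its Riccati equation is an established method; see Segura (2024). We prove the particular inequalities we need.

## 3 Setting up the two comparisons

### 3.1 The update and the shrinkage rules

Consider a quadratic on $\mathbb R^r$, $r\ge2$, with Hessian $H\succ0$ and gradient $g\ne0$ at the current point. We normalize $\|g\|=1$. The general case follows by multiplying vectors by $\|g\|$ and the parameters $\lambda,\tau^2$ below by $\|g\|^2$. Central differences along iid uniform directions $u_i\in\mathbb S^{r-1}$ give the Raw update

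$$X=\frac rm\sum_{i=1}^m Z_i,\qquad Z_i=(g^\top u_i)u_i .$$

Write $X_1=g^\top X$ and $T=\|X\|^2$, and set

$$n=r-1,\quad \rho=\frac{n}{r+2},\quad V=\frac nm,\quad M=1+V,\quad \kappa=\frac{2\rho}{m},\quad A=V-2\kappa=\frac{(r-1)(r-2)}{m(r+2)} .$$

The fourth moments of the sphere give $\mathbb EX=g$ and $\mathbb ET=M$. The covariance $\Sigma$ of $X$ has trace $V$, with eigenvalue $\kappa$ along $g$ and $r/[m(r+2)]$ on $g^\perp$.

For a fixed anchor $a$, let

$$S=a+q(\|X-a\|^2)(X-a). \tag{1}$$

We call $S$ a *monotone rule* if $q:[0,\infty)\to[0,1]$ is nondecreasing. Examples include positive-part James–Stein shrinkage and hard or soft thresholding of the norm. The *ridge rule* has $q(x)=1-\lambda/(x+\tau^2)$ with $\lambda,\tau>0$. It is a monotone rule when $\lambda\le\tau^2$.

### 3.2 Risk, optimized descent, and the known limit

The risk of an update $Y$ and its expected decrease at the best deterministic step are

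$$\mathcal R(Y)=\mathbb E\|Y-g\|^2,\qquad \mathcal D_H(Y)=\frac{(\mathbb E[g^\top Y])_+^2}{2\,\mathbb E[Y^\top HY]},$$

with $\mathcal D_H(0)=0$. Put $\Delta_R=\mathcal R(S)-\mathcal R(X)$.

The *original rule* is the ridge rule with $a=0$ and $\lambda=\tau^2=A$, which requires $r\ge3$. Anonymous (2026, Theorem 4.2) proves that for fixed $m$, as $r\to\infty$,

$$\frac{\mathcal R(S)}{\mathcal R(X)}\to b_m<1,\qquad \frac{\mathcal D_I(S)}{\mathcal D_I(X)}\to\frac{a_m^2}{b_m}<1 . \tag{2}$$

Here $a_m=\mathbb E[P^2/(P+1)]$, $b_m=\mathbb E[P^3/(P+1)^2]$, and $P\sim\chi_m^2/m$. The accompanying upper bound on $\Delta_R/\mathcal R(X)$ tends to $-3/4+(1/\sqrt2+1/2)/\sqrt m$, which is negative for $m\ge3$.

## 4 Separation in every dimension and at every batch size

We establish the risk and descent inequalities separately, apply both to one rule, and then measure the two effects.

### 4.1 Reducing risk for every anchor

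**Theorem 4.1** (Risk domination). *Let $r\ge3$, $m\ge1$, and $\tau>0$. Suppose $\Lambda>0$ satisfies*

$$\Lambda\le\min\{A,\tau^2\}\qquad\text{or}\qquad \Lambda+\kappa\Lambda^2/\tau^2\le2A. \tag{3}$$

*Then for every $a\in\mathbb R^r$ and $0<\lambda\le\Lambda$, the ridge rule satisfies*

$$\Delta_R<-\frac{\lambda(\Lambda-\lambda)}{Q}-\frac{\lambda^2\tau^2}{Q^2}<0,\qquad Q=\|g-a\|^2+V+\tau^2 . \tag{4}$$

*Conversely, if $r\ge2$ and $\lambda>2A$, then for every $\tau>0$ some anchor gives $\Delta_R>0$.*

The proof is in Appendix B. Any $\lambda<2A$ meets the second condition in (3) once $\tau$ is large, so $2A$ is the exact supremum of strengths that can reduce risk for all anchors. For $r=2$ we have $A=0$, and no strength does so.

The first condition covers $\lambda=\tau^2=A$ and gives $\Delta_R<-A^3/Q^2$. This settles, in particular, the three sphere configurations left uncertified in Anonymous (2026, Appendix G.1).

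For $m\ge2$, the second condition allows $\Lambda=\omega A$, where $\omega\in[1,2)$ solves $\omega+2\omega^2/m=2$. For the original rule, the bound (4) divided by $\mathcal R(X)$ then tends to $-3/4+\omega^2/m$ as $r\to\infty$. Since $\omega^2/\sqrt m=\omega\sqrt{1-\omega/2}<0.77$, this is below the limit of the earlier bound for every $m\ge2$. Its excess over $-3/4$ has order $1/m$ in place of $1/\sqrt m$.

### 4.2 Losing descent under every monotone rule

Descent compares alignment with energy. The key inequality is $\mathbb E[X^\top S]\ge M\,\mathbb E[g^\top S]$, which holds with equality for constant multiples of Raw. Cauchy–Schwarz turns it into a comparison of optimized decreases.

**Theorem 4.2** (Descent loss). *Let $r\ge2$, $m\ge1$, and $g^\top a\le0$. Every monotone rule that is not almost surely zero satisfies*

$$\frac{\mathcal D_I(S)}{\mathcal D_I(X)}\le\frac{(\mathbb E[X^\top S])_+^2}{\mathbb E\|X\|^2\;\mathbb E\|S\|^2}\le1 . \tag{5}$$

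*Thus $\mathcal D_I(S)<\mathcal D_I(X)$ unless $S$ is almost surely a positive constant multiple of $X$. No ridge rule is such a multiple.*

Appendix A gives the proof. Theorems 4.1 and 4.2 together yield the main result.

**Theorem 4.3** (Separation without a dimension threshold). *Let $r\ge3$, $m\ge1$, $g^\top a\le0$, and $0<\lambda\le\min\{A,\tau^2\}$. Then the ridge rule satisfies*

$$\mathcal R(S)<\mathcal R(X)-\frac{\lambda^2\tau^2}{Q^2}\qquad\text{and}\qquad \mathcal D_I(S)<\mathcal D_I(X).$$

*In particular, both inequalities hold for the original rule at every $r\ge3$ and $m\ge1$.*

Without normalization the condition on $\lambda$ reads $\lambda\le\min\{\|g\|^2A,\tau^2\}$. A lower bound on $\|g\|$ therefore suffices to choose the parameters.

### 4.3 Measuring the two effects

The limit (2) describes fixed $m$. The next theorem describes growing $m$, with no restriction on how $r$ varies.

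**Theorem 4.4** (Size of the separation). *For the original rule, let $\mathcal L_{r,m}=1-\mathcal D_I(S)/\mathcal D_I(X)$. As $m\to\infty$, uniformly over $r\ge3$,*

$$-\Delta_R=\bigl(1+O(m^{-1/2})\bigr)\frac{A^2(1+3A)}{(1+2A)^2},\qquad \mathcal L_{r,m}=\bigl(1+O(m^{-1/2})\bigr)\frac{\kappa A(A^2+12A+4)}{(1+A)(1+2A)^2}. \tag{6}$$

*There are absolute constants $0<c_*\le C_*$ such that, for all $r\ge3$ and $m\ge1$,*

$$c_*\frac{r}{m(m+r)}\le\mathcal L_{r,m}\le C_*\frac{r}{m(m+r)} . \tag{7}$$

The proof in Appendix D splits the loss into two parts. One is the variability of the effective step, the mechanism identified by Anonymous (2026). It dominates when $r\gg m\gg1$, where $\mathcal L_{r,m}\sim1/(2m)$. The other is a loss of alignment, because the rule favors long updates, and these carry less signal per unit of energy. This part vanishes in (2) but dominates when $m\gg r$, where $\mathcal L_{r,m}\sim4\kappa A$.

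## 5 The roles of anchor, curvature, and monotonicity

Theorem 4.2 restricts the anchor, the Hessian, and the shape of $q$. We examine each restriction in turn. Proofs are in Appendix C.

### 5.1 Identifying the anchors that can help

**Proposition 5.1** (The half-space is maximal). *Let $r\ge2$, $m\ge1$, $\lambda>0$, and $g^\top a>0$. For all sufficiently large $\tau$, the ridge rule has $\mathcal D_I(S)>\mathcal D_I(X)$.*

Hence some monotone rule improves isotropic descent if and only if $g^\top a>0$.

### 5.2 Extending the loss to anisotropic curvature

**Theorem 5.2** (Curvature criterion). *Let $r\ge2$, $a=0$, and $H\succ0$. If $g^\top Hg\ge\operatorname{tr}H/r$, then for every $m\ge1$ and every monotone rule with $q(T)$ not almost surely constant,*

$$\frac{\mathcal D_H(S)}{\mathcal D_H(X)}\le\frac{(\mathbb E[X_1q(T)])^2}{\mathbb E[X_1q(T)^2]}<1 . \tag{8}$$

*If $g^\top Hg<\operatorname{tr}H/r$, then for $m=1$, any $\tau>0$, and all sufficiently small $\lambda>0$, the ridge rule has $\mathcal D_H(S)>\mathcal D_H(X)$.*

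The criterion does not involve the condition number. The separation for the original rule therefore holds on arbitrarily ill-conditioned quadratics whenever the gradient direction has at least average curvature.

### 5.3 Reversing the direction of the correction

At zero anchor, the inequality behind Theorem 4.2 has an exact remainder. Define

$$N=\frac rm\sum_{i=1}^m(g^\top u_i)^2\bigl(T-(u_i^\top X)^2\bigr),\qquad 0\le N\le X_1T .$$

**Proposition 5.3** (Energy–alignment identity). *For $r\ge2$, $m\ge1$, and continuously differentiable $f$,*

$$\mathbb E[f(T)(T-MX_1)]=\frac4m\,\mathbb E[f'(T)N]. \tag{9}$$

*If $m\ge2$, $f>0$, and $f'>0$, then for all small $\epsilon>0$ the update $(1-\epsilon f(T))X$ has both lower risk and greater $\mathcal D_I$ than $X$.*

A mild extra contraction of long updates, as in soft clipping, thus improves both criteria.

## 6 Discussion and Conclusion

### 6.1 Discussion

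The results concern one step on an exact quadratic, so they do not account for finite-difference bias or minibatch noise. Within this model, the constants in (7) are not explicit, and (3) need not give the full range of strengths at a prescribed ridge. The curvature criterion is exact as a statement about all $m$ together. For an individual $m\ge2$, the loss may extend to more Hessians.

### 6.2 Conclusion

The conflict between risk and descent under ridge shrinkage occurs at every batch size and in every dimension from three upward. Risk falls for any anchor. Isotropic descent falls under every monotone rule other than a rescaling, unless the anchor is positively aligned with the gradient. Without such an anchor, a useful radial correction must somewhere retain less of a longer update.

## References

Anonymous. Shrinkage in zeroth-order optimization: Estimation risk and expected descent. Submission to ICLR 2027, 2026.

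M. Arashi and M. Amintoosi. Stein-rule shrinkage for stochastic gradient estimation in high dimensions. arXiv:2602.01777, 2026.

M. E. Bock. Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, 3:209–218, 1975.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

A. Dürre, D. E. Tyler, and D. Vogel. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statistics & Probability Letters*, 2016. arXiv:1512.02863.

T. El Bakkali, E. M. Chayti, Q. Zhang, I. Rahali, and O. Saadi. Stochastic zeroth-order optimization under heavy-tailed noise. arXiv:2605.17394, 2026.

M. Fathi, L. Goldstein, G. Reinert, and A. Saumard. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Annals of Statistics*, 50:2737–2766, 2022.

S. Gollapudi, E. Bertino, and S. Oh. Understanding clipping in zeroth-order optimization. arXiv:2611.33062, 2026.

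W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symposium*, 1:361–379, 1961.

N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, and J. Sohl-Dickstein. Guided evolutionary strategies: Augmenting random search with surrogate gradients. *ICML*, 2019.

S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

A. Ryabchenko, J. Qian, and W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277, 2026.

J. Segura. On bounds for ratios of contiguous hypergeometric functions. arXiv:2408.05573, 2024.

C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symposium*, 1:197–206, 1956.

---

**Guide to the appendices.** Appendix A reduces the batch to one direction and proves the descent loss. Appendix B uses the same reduction for risk. Appendix C proves the statements of Section 5, and Appendix D proves Theorem 4.4.

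# A Conditioning on all but one direction

### A.1 A quadratic form with three eigenvalues

Fix $y\in\mathbb R^r$, let $u$ be uniform on the sphere, and put $Z=(g^\top u)u$. Write $g+2y=Bb$ with $B\ge0$ and $\|b\|=1$. Since $\|Z\|^2=g^\top Z$,

$$\|y+Z\|^2=\|y\|^2+B(g^\top u)(b^\top u).$$

The vectors $g+b$ and $g-b$ are orthogonal. We can therefore choose an orthonormal basis $e_+,e_-,e_3,\dots,e_r$ and numbers $c,s\ge0$ with $c+s=1$ such that

$$g=\sqrt c\,e_++\sqrt s\,e_-,\qquad b=\sqrt c\,e_+-\sqrt s\,e_- .$$

Set $\mu_\pm=(B\pm1)/2$. Then $\mu_+-\mu_-=1$, $\mu_+^2-\mu_-^2=B$, and

$$y=\sqrt c\,\mu_-e_+-\sqrt s\,\mu_+e_-,\qquad \|y\|^2=c\mu_-^2+s\mu_+^2,\qquad y_1:=g^\top y=c\mu_--s\mu_+ .$$

Let $w_j=(e_j^\top u)^2$. As $(g^\top u)(b^\top u)=cw_+-sw_-$, we obtain

$$\|y+Z\|^2=\mu_+^2w_++\mu_-^2w_-+\|y\|^2\sum_{j\ge3}w_j,\qquad |\mu_-|\le\|y\|\le\mu_+ . \tag{10}$$

For a bounded function $f$ evaluated at $\|y+Z\|^2$, put $p_\pm=\mathbb E[fw_\pm]$ and $p_0=\mathbb E[fw_3]$. If $r=2$, put $p_0=p_-$. In either case $\mathbb Ef=p_++p_-+(r-2)p_0$.

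**Lemma A.1.** *With $d_+=p_+-p_0$ and $d_-=p_0-p_-$,*

$$\mathbb E[f\,y^\top(rZ-g)]=(ny_1+rs\mu_+)d_++(y_1+rs\mu_+)d_-, \tag{11}$$

$$\mathbb E[f\,(y+Z)^\top(rZ-g)]=np_0+(nc+s)\mu_+d_++(ns+c)\mu_-d_- . \tag{12}$$

*If $f$ is nondecreasing, then $d_\pm\ge0$.*

*Proof.* Sign symmetry of the coordinates gives $\mathbb E[fZ]=\sqrt c\,p_+e_++\sqrt s\,p_-e_-$. The left side of (11) is therefore

$$r(c\mu_-p_+-s\mu_+p_-)-y_1(rp_0+d_+-d_-)=(rc\mu_--y_1)d_++(rs\mu_++y_1)d_- .$$

Substituting $c\mu_-=y_1+s\mu_+$ gives (11). For (12), add $\mathbb E[fZ^\top(rZ-g)]=n(p_0+cd_+-sd_-)$ and use $\mu_+-\mu_-=1$.

Finally, write (10) as $U=\sum_j\nu_jw_j$, and let $U'$ be $U$ with $w_i$ and $w_j$ exchanged. Then $U-U'=(\nu_i-\nu_j)(w_i-w_j)$, and exchangeability gives

$$2\,\mathbb E[f(U)(w_i-w_j)]=\mathbb E[(f(U)-f(U'))(w_i-w_j)].$$

This is nonnegative when $\nu_i\ge\nu_j$ and $f$ is nondecreasing. □

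To apply the lemma to a batch, define

$$y^{(j)}=\sum_{i\ne j}Z_i-\frac mr\,a,\qquad\text{so that}\qquad y^{(j)}+Z_j=\frac mr(X-a),\quad \sum_j(rZ_j-g)=m(X-g). \tag{13}$$

The vector $y^{(j)}$ is independent of $u_j$.

### A.2 Proof of Theorem 4.2

Every $g^\top Z_i$ is nonnegative and $g^\top a\le0$, so $g^\top y^{(j)}\ge0$. The factor $q=q(\|X-a\|^2)$ is a nondecreasing function of $\|y^{(j)}+Z_j\|^2$. Conditioning on $y^{(j)}$ and using (11) gives $\mathbb E[q\,(y^{(j)})^\top(rZ_j-g)]\ge0$. By (13) and $Z_j^\top(rZ_j-g)=n\,g^\top Z_j$,

$$\sum_j(y^{(j)})^\top(rZ_j-g)=\frac{m^2}{r}\bigl[(X-a)^\top(X-g)-VX_1\bigr].$$

Consequently

$$\mathbb E[q\,(X-a)^\top(X-g)]\ge V\,\mathbb E[qX_1]. \tag{14}$$

Because $\mathbb EX=g$, the left side equals $\mathbb E[S^\top(X-g)]$. Also $qX_1=g^\top S-(1-q)g^\top a\ge g^\top S$. Hence $\mathbb E[X^\top S]\ge M\,\mathbb E[g^\top S]$. Since

$$\frac{\mathcal D_I(S)}{\mathcal D_I(X)}=\frac{M(\mathbb E[g^\top S])_+^2}{\mathbb E\|S\|^2},\qquad \mathbb E\|X\|^2=M,$$

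the first inequality in (5) follows. The second, with its equality case, is Cauchy–Schwarz.

Suppose a ridge rule were a constant multiple of $X$. If $a=0$, the strictly increasing function $q$ would be almost surely constant at the nondegenerate variable $T$, which is impossible. If $a\ne0$, then $q<1$ would force $X$ to be parallel to $a$ almost surely. Given the other directions, this confines $Z_1$ to a line. But $Z_1$ has no atoms and lies on the sphere $\|z-g/2\|=1/2$, which meets a line in at most two points. □

# B The risk bound

Until the converse at the end of this appendix, $r\ge3$. Put

$$k=\frac4{r+2},\qquad \theta=1-k,\qquad t_*=\frac{n\theta}{r^2}.$$

Then $\rho=nk/4$, $A=\theta V$, and $\kappa=kV/2$.

### B.1 Two bounds for a ratio of integrals

For real $d\ge2$ and $\alpha>-1$, define

$$I_j(\alpha)=\int_0^1(1-x)^{d/2-1}(1+\alpha x)^{-j-1/2}\,dx,\qquad \varphi_d(\alpha)=\frac{I_1(\alpha)}{I_0(\alpha)} .$$

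**Lemma B.1.** *(a) For $\alpha\ge0$, the number $D=1/\varphi_d(\alpha)-1\ge0$ satisfies $D(dD+d+2)\le2\alpha$.*

*(b) For $z\ge1$, we have $\varphi_r(z^{-2}-1)\le1+k(z-1)$.*

*Proof.* Differentiation gives $2\alpha I_0'=I_1-I_0$. Integrating the $x$-derivative of $(1-x)^{d/2}(1+\alpha x)^{-1/2}$ gives $(d-1)I_0+(1+\alpha)I_1=2$. Differentiate the second relation and substitute the first. For $D=I_0/I_1-1$ and all $\alpha>-1$, the result is

$$2\alpha(1+\alpha)D'=\alpha(D+2)-D\bigl(d+(d-1)D\bigr),\qquad D(0)=0. \tag{15}$$

(a) Let $\bar D\ge0$ solve $\bar D(d\bar D+d+2)=2\alpha$, so that $\bar D'=2/(2d\bar D+d+2)$. At $\bar D$, the left side of (15) minus its right side equals

$$\frac{d(d-2)\bar D^2(\bar D+1)}{2(2d\bar D+d+2)}\ge0 .$$

Wherever $\alpha>0$ and $D>\bar D$, subtraction gives

$$(D-\bar D)'\le\frac{\alpha-d-(d-1)(D+\bar D)}{2\alpha(1+\alpha)}(D-\bar D)\le\tfrac12(D-\bar D).$$

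Thus $e^{-\alpha/2}(D-\bar D)$ starts at zero and is nonincreasing wherever it is positive. It is therefore never positive.

(b) For $F(z)=\varphi_r(z^{-2}-1)$ and $z>1$, equation (15) becomes

$$zF'=F(1+F)-\frac{z^2(F-1)(F+n)}{z^2-1}.$$

At $\bar F=1+k(z-1)$, the left side minus the right side is $\theta(z-1)(4z+2-k)/(z+1)\ge0$. Wherever $F>\bar F$,

$$z(F-\bar F)'\le(F-\bar F)\Bigl[1+F+\bar F-\frac{z^2}{z^2-1}(F+\bar F+n-1)\Bigr]\le0,$$

because $n\ge2$. Since $F(1)=\bar F(1)$, we conclude that $F\le\bar F$. □

### B.2 A scalar inequality

For $\varepsilon,t>0$, set

$$v=1-\frac{r\varepsilon}{n},\qquad v_0=k\sqrt{1+\varepsilon^2/t},\qquad L=2\varepsilon+\frac{2rv}{r+2}=\frac{2r}{r+2}+\frac{2(r-2)\varepsilon}{n(r+2)}>1 .$$

We assume that

$$2\varepsilon/r\le\min\{t_*,t\}\qquad\text{or}\qquad k(1+\varepsilon^2/t)\le v. \tag{16}$$

**Lemma B.2.** *Under (16), we have $v_0<v$ and, for every $x\ge0$,*

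$$k(2x+1)\frac{(x+\varepsilon)^2}{x^2+t}<v(2x+L). \tag{17}$$

*Proof.* Under the second condition, $v_0<v$ is immediate. Inequality (17) then follows from $(x+\varepsilon)^2\le(x^2+t)(1+\varepsilon^2/t)$ and $L>1$.

Under the first condition, decreasing $t$ only strengthens the claims. So assume $\varepsilon=rt/2$ with $0<t\le t_*$. Then $\varepsilon^2/t\le n\theta/4$, and $v_0^2\le k(k+\rho\theta)<k$. Also $v\ge(1+k)/2>\sqrt k$, so $v_0<v$.

Fix $x$ and vary $t$, keeping $\varepsilon=rt/2$. The left side of (17) is convex in $t$, being the square of an affine function divided by a positive affine function. The right side is concave, being the product of a decreasing and an increasing affine function. As $t\downarrow0$, the left side has limit at most $k(2x+1)$, and the right side has limit greater than $2x+1$. It thus suffices to check $t=t_*$.

At that point $v=(1+k)/2$ and $\varepsilon=n\theta/(2r)$. Expansion gives

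$$(x^2+t_*)v(2x+L)-k(2x+1)(x+\varepsilon)^2=\theta x^3+c_2x^2+c_1x+c_0,$$

where

$$c_2=vL-k-\frac{8n\theta}{r(r+2)},\qquad c_1=-t_*\theta\,\frac{5r+4}{r+2},\qquad c_0=t_*(vL-\rho\theta).$$

Moreover,

$$vL=1+\theta\,\frac{5r^2+12r-12}{2r(r+2)^2}\ge1+\frac{2\theta}{r+2},$$

since $5r^2+12r-12-4r(r+2)=(r+6)(r-2)$. Therefore

$$c_2\ge\theta\,\frac{r^2-4r+8}{r(r+2)}>\frac{\theta^3(r+2)}{r},\qquad c_0\ge t_*\frac{9r-2}{(r+2)^2}.$$

Using $t_*=n\theta/r^2$, we find

$$4c_0c_2-c_1^2>\frac{t_*\theta^3}{r^2(r+2)^2}\bigl[4r(r+2)(9r-2)-(r-1)(5r+4)^2\bigr].$$

The bracket equals $11r^3+49r^2+8r+16$. So $c_2x^2+c_1x+c_0$ is positive everywhere, and the cubic is positive for $x\ge0$. □

### B.3 The inequality for one direction

**Lemma B.3.** *Assume (16). For every $y\in\mathbb R^r$, with $h=\|y+Z\|^2+t$,*

$$\mathbb E\frac{(y+Z)^\top(rZ-g)}{h}>\varepsilon\,\mathbb E\frac1h .$$

*Proof.* **Reduction.** Use Appendix A.1 with $f=1/h$. Applying Lemma A.1 to $-f$ shows that $\delta_+=1-p_+/p_0$ and $\delta_-=p_-/p_0-1$ are nonnegative. We have $\mathbb E[1/h]=p_0(r-\delta_++\delta_-)$. By (12), the claim is equivalent to $cE_1+sE_2<nv$, where

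$$E_1=(n\mu_+-\varepsilon)\delta_++(\mu_-+\varepsilon)\delta_-,\qquad E_2=(\mu_+-\varepsilon)\delta_++(n\mu_-+\varepsilon)\delta_- .$$

We show that each of $E_1,E_2$ is less than $nv$. Put

$$\sigma_+=\mu_+-\|y\|,\qquad \sigma_-=\|y\|-|\mu_-| .$$

These gaps are nonnegative by (10), and $\sigma_++\sigma_-\le\mu_+-\mu_-=1$.

**Integral representation.** As a quadratic form in $u$, the function $h$ has eigenvalues $\nu_\pm=\mu_\pm^2+t$ and $\nu_0=\|y\|^2+t$, the last with multiplicity $r-2$. Write $u=G/\|G\|$ with $G$ standard Gaussian, and use $1/x=\frac12\int_0^\infty e^{-\zeta x/2}d\zeta$. This gives

$$p_j=\mathbb E\frac{G_j^2}{\sum_i\nu_iG_i^2}=\frac12\int_0^\infty\frac{d\zeta}{(1+\zeta\nu_j)\prod_i(1+\zeta\nu_i)^{1/2}},$$

with eigenvalues counted by multiplicity. Set $\alpha=\nu_+/\nu_0-1\ge0$ and $\beta=1-\nu_-/\nu_0\in[0,1)$. The substitution $x=\zeta\nu_0/(1+\zeta\nu_0)$ yields

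$$\frac{p_+}{p_0}=\int\frac{\pi(dx)}{1+\alpha x},\qquad \frac{p_-}{p_0}=\int\frac{\pi(dx)}{1-\beta x},\qquad \pi(dx)\propto\frac{(1-x)^{r/2-1}\,dx}{\sqrt{(1+\alpha x)(1-\beta x)}},$$

where $\pi$ is a probability measure on $(0,1)$.

By Chebyshev's association inequality, a decreasing weight lowers the mean of an increasing function and raises the mean of a decreasing one. The weights $(1+\alpha x)^{-1/2}$ and $(1-x)^{\beta/2}(1-\beta x)^{-1/2}$ are both nonincreasing. Removing the first or the second from $\pi$ gives, respectively,

$$p_-/p_0\le\varphi_r(-\beta),\qquad p_+/p_0\ge\varphi_{r-\beta}(\alpha). \tag{18}$$

**The lower eigenvalue.** Apply Lemma B.1(b) with $z=\sqrt{\nu_0/\nu_-}$. Since $\sqrt{\nu_0}-\sqrt{\nu_-}\le\sigma_-$, it gives $\delta_-\le k\sigma_-/\sqrt{\mu_-^2+t}$. For $j\in\{1,n\}$, Cauchy–Schwarz then gives

$$(j\mu_-+\varepsilon)\delta_-\le k\sigma_-\sqrt{j^2+\varepsilon^2/t}\le jv_0\sigma_- . \tag{19}$$

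**The upper eigenvalue.** Let $D=p_0/p_+-1\ge0$, so that $\delta_+=D/(1+D)$. With $d=r-\beta>2$, Lemma B.1(a) and (18) give

$$D(dD+d+2)\le2\alpha. \tag{20}$$

In particular $(1+D)^2\le1+\alpha$. Thus $p_+/p_0\ge\sqrt{\nu_0/\nu_+}\ge\|y\|/\mu_+$, that is, $\mu_+\delta_+\le\sigma_+$. Since $nv_0>nk>1$,

$$E_2\le\sigma_++nv_0\sigma_-\le nv_0<nv .$$

For $E_1$ we need a finer estimate. Define

$$\eta=\frac{n\|y\|+|\mu_-|}{r},\qquad \gamma=\mu_+-\eta=\sigma_++\frac{\sigma_-}{r}\le1-\frac nr\sigma_- .$$

If $\gamma=0$, all eigenvalues coincide and $E_1=0<nv$. Otherwise put $x=\eta/\gamma\ge0$. We use three facts:

- $dD+d+2\ge(d/r)(rD+r+2)$, because $d\le r$.
- $(d/r)\nu_0=t+(n\|y\|^2+\mu_-^2)/r\ge t+\eta^2$, by convexity.
- $\nu_+-\nu_0\le\mu_+^2-\eta^2=\gamma^2(2x+1)$, because $\eta\le\|y\|$.

Together with (20), $\gamma\le1$, and (17), they give

$$D(rD+r+2)\le\frac{2\gamma^2(2x+1)}{\gamma^2x^2+t}\le\frac{2(2x+1)}{x^2+t}<\frac{(r+2)v(2x+L)}{2(x+\varepsilon)^2}.$$

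The last expression equals $D_*(rD_*+r+2)$ for $D_*=v/(x+\varepsilon)$. Hence $D<D_*$, and

$$\delta_+<\frac{v}{x+\varepsilon+v}=\frac{v}{x+1-\varepsilon/n}.$$

Also $n\mu_+-\varepsilon=n\gamma(x+1)-\varepsilon\le n\gamma(x+1-\varepsilon/n)$. Thus $(n\mu_+-\varepsilon)\delta_+<nv\gamma$. By (19) and $n^2\ge r$,

$$E_1<nv\gamma+v\sigma_-\le nv-v\sigma_-\Bigl(\frac{n^2}{r}-1\Bigr)\le nv .\qquad\square$$

### B.4 Proof of Theorem 4.1

Take $\varepsilon=m\Lambda/(2r)$ and $t=m^2\tau^2/r^2$. Then $2\varepsilon/r=m\Lambda/r^2$ and $t_*=mA/r^2$, so the first condition in (3) implies the first in (16). Also $\varepsilon^2/t=\Lambda^2/(4\tau^2)$ and $v=1-\Lambda/(2V)$, so the second conditions are equivalent.

Apply Lemma B.3 conditionally on each $y^{(j)}$ and sum over $j$. By (13), now with $h=\|X-a\|^2+\tau^2$,

$$\mathbb E\frac{(X-a)^\top(X-g)}{h}>\frac\Lambda2\,\mathbb E\frac1h .$$

Since $S=X-\lambda(X-a)/h$,

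$$\Delta_R=\lambda^2\,\mathbb E\frac{h-\tau^2}{h^2}-2\lambda\,\mathbb E\frac{(X-a)^\top(X-g)}{h}. \tag{21}$$

Therefore $\Delta_R<-\lambda(\Lambda-\lambda)\mathbb E[1/h]-\lambda^2\tau^2\mathbb E[1/h^2]$. Jensen's inequality and $\mathbb Eh=Q$ give (4).

For the converse, let $r\ge2$, take $a=(1-R)g$, and let $R\to\infty$. The error $\xi=X-g$ is bounded, so uniformly

$$\frac{(X-a)^\top\xi}{h}=\frac{g^\top\xi}{R}+\frac{\|\xi\|^2-2(g^\top\xi)^2}{R^2}+O(R^{-3}).$$

Its expectation is $A/R^2+O(R^{-3})$. By (21), $\Delta_R=\lambda(\lambda-2A)/R^2+O(R^{-3})$, which is eventually positive when $\lambda>2A$. □

# C Anchors, curvature, and the energy–alignment identity

### C.1 Proof of Proposition 5.1

Put $\epsilon=\lambda/\tau^2$. As $\tau\to\infty$, boundedness of $X$ gives $S=X-\epsilon(X-a)+O(\epsilon^2)$ uniformly. With $a_1=g^\top a$,

$$\mathbb E[g^\top S]=1-\epsilon(1-a_1)+O(\epsilon^2),\qquad \mathbb E\|S\|^2=M-2\epsilon(M-a_1)+O(\epsilon^2).$$

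The descent ratio is therefore $1+2\epsilon a_1V/M+O(\epsilon^2)$, which exceeds one for small $\epsilon$. □

### C.2 Proof of Theorem 5.2

We first show that every bounded nondecreasing $f=f(T)$ satisfies

$$\mathbb E[fT]\ge\mathbb E[T]\,\mathbb E[fX_1],\qquad \mathbb E[fX_1^2]\ge\mathbb E[X_1^2]\,\mathbb E[fX_1]. \tag{22}$$

The first inequality is (14) at $a=0$, after an affine rescaling of $f$ into $[0,1]$.

For the second, suppose first that $f$ is smooth. Let $W=(r/m)\sum_iu_iu_i^\top$. Then $W\succeq0$, $\operatorname{tr}W=r$, $X_1=g^\top Wg$, and $T=g^\top W^2g$. The law of $(X_1,T)$ is the same for every unit $g$. We may thus take $g$ uniform on the sphere and independent of $W$.

The tangent field $F(g)=Wg-X_1g$ has spherical divergence $r(1-X_1)$, and

$$F^\top\nabla X_1=2(T-X_1^2),\qquad F^\top\nabla T=2(g^\top W^3g-TX_1)\ge0 .$$

The last sign holds because $g^\top W^3g-TX_1$ is the covariance of $x$ and $x^2$ under the spectral measure of $W$ at $g$, which is supported on $[0,\infty)$. The divergence theorem applied to $X_1f(T)F$ gives

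$$r\,\mathbb E[fX_1(X_1-1)]\ge2\,\mathbb E[f(T-X_1^2)].$$

Hence

$$(r+2)\,\mathbb E[fX_1^2]\ge r\,\mathbb E[fX_1]+2\,\mathbb E[fT]\ge(r+2M)\,\mathbb E[fX_1].$$

Equality holds throughout for $f=1$, so $(r+2M)/(r+2)=\mathbb EX_1^2$. This proves (22) for smooth $f$. The variable $T$ is a nonconstant analytic function of the directions and so has no atoms. Mollification and bounded convergence therefore extend (22) to every bounded nondecreasing $f$.

Now put $h_\parallel=g^\top Hg$ and $h_\perp=(\operatorname{tr}H-h_\parallel)/n$. Invariance under orthogonal maps fixing $g$ gives

$$\mathbb E[f\,X^\top HX]=h_\perp\mathbb E[fT]+(h_\parallel-h_\perp)\,\mathbb E[fX_1^2]. \tag{23}$$

The condition $g^\top Hg\ge\operatorname{tr}H/r$ says that $h_\parallel\ge h_\perp$. In that case (22) with $f=q^2$ gives

$$\mathbb E[S^\top HS]\ge\mathbb E[X^\top HX]\,\mathbb E[q^2X_1],$$

which is the first inequality in (8). Since $X_1>0$ almost surely and $\mathbb EX_1=1$, the second is strict Cauchy–Schwarz.

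If $h_\parallel<h_\perp$ and $m=1$, then $T=rX_1$, and (23) equals $\mathbb E[fX_1(rh_\perp-(h_\perp-h_\parallel)X_1)]$. Take $f=-1/(T+\tau^2)$. It is strictly increasing in $X_1$, while the factor in parentheses is strictly decreasing. Chebyshev's inequality under the law weighted by $X_1$ gives $\mathbb E[fX^\top HX]<\mathbb E[X^\top HX]\,\mathbb E[fX_1]$. For $q=1+\lambda f$, it follows that

$$\frac{d}{d\lambda}\log\mathcal D_H(S)\Big|_{\lambda=0}=2\,\mathbb E[fX_1]-2\,\frac{\mathbb E[fX^\top HX]}{\mathbb E[X^\top HX]}>0 .\qquad\square$$

### C.3 Proof of Proposition 5.3

Write $t_i=g^\top u_i$, $\Pi_i=I-u_iu_i^\top$, and $X^{(i)}=X-(r/m)Z_i$. The vector $X^{(i)}$ does not depend on $u_i$. On the $i$th sphere, consider the tangent field $F_i=t_i\Pi_iX=t_i\Pi_iX^{(i)}$. Its divergence is

$$g^\top\Pi_iX^{(i)}-nt_i\,u_i^\top X^{(i)}=-(X^{(i)})^\top(rZ_i-g).$$

As in Appendix A.2, these divergences sum to $-m(T-MX_1)$. The spherical gradient of $T$ in $u_i$ is $(2r/m)\Pi_i(t_iX+(u_i^\top X)g)$. Thus

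$$\sum_iF_i^\top\nabla_iT=\frac{2r}m\sum_i\bigl[t_i^2T+t_i(u_i^\top X)X_1-2t_i^2(u_i^\top X)^2\bigr]=4N,$$

where we used $(r/m)\sum_it_i^2=X_1$ and $(r/m)\sum_it_iu_i^\top X=T$. Applying the divergence theorem to each $f(T)F_i$ and summing proves (9).

Next, $\mathbb E[rt_i^2\Pi_i]=\rho I+2(I-gg^\top)/(r+2)$. Independence therefore gives

$$\mathbb EN=\rho\,\mathbb E\|X^{(1)}\|^2+\frac{2\,\mathbb E\|(I-gg^\top)X^{(1)}\|^2}{r+2}=\rho\,\frac{m-1}{m^2}\Bigl(m+r-2+\frac{2r}{r+2}\Bigr), \tag{24}$$

which is positive for $m\ge2$. For the update $(1-\epsilon f(T))X$, identity (9) shows that the descent ratio and the risk difference are

$$1+\frac{8\epsilon}{mM}\mathbb E[f'N]+O(\epsilon^2),\qquad -2\epsilon\Bigl(V\,\mathbb E[fX_1]+\frac4m\mathbb E[f'N]\Bigr)+O(\epsilon^2).$$

Both first-order terms have the asserted signs. □

# D Uniform asymptotics and proof of Theorem 4.4

Here $h=T+A$, $q=T/h$, and $Q=M+A$. All implied constants are independent of $r\ge3$ and $m$. We repeatedly use

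$$\tfrac25\le\rho<1,\qquad \frac2m\le V\le5A,\qquad V-A=\frac{4\rho}m,\qquad M\le Q\le2M .$$

The symbol $O_*$ denotes a random variable whose $L^p$ norm is at most $C_pm^{-1/2}$ for every finite $p$.

**Concentration.** Let $\xi_i=rZ_i-g$. From $\|\xi_i\|^2=n+(r-2)g^\top\xi_i$, we obtain

$$T-M=\Bigl(2+\frac{r-2}{m}\Bigr)(X_1-1)+\frac2{m^2}\sum_{i<j}\xi_i^\top\xi_j . \tag{25}$$

The moments of $\sqrt r\,g^\top u$ are bounded uniformly in $r$. By Hölder's inequality, $\|x^\top\xi_i\|_p\le C_p\|x\|$ for every fixed $x$.

For real martingale differences and $p\ge2$, Burkholder's (1973) inequality gives $\|\sum_jd_j\|_p^2\le C_p\sum_j\|d_j\|_p^2$. It shows first that $X_1=1+O_*$. Applied to each coordinate, it shows that the length of $\sum_{i<j}\xi_i$, for fixed $j$, has $L^p$ norm at most $C_p\sqrt{mr}$. Applied to $d_j=\xi_j^\top\sum_{i<j}\xi_i$, it bounds the last term of (25) in $L^p$ by $C_p\sqrt r/m\le C_p\sqrt{M/m}$. Thus $T=M(1+O_*)$.

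Markov's inequality now gives $\Pr(T<M/2)\le C_jm^{-j}$ for every $j$. Outside that event $Q/h\le2$, and on it $Q/h\le Q/A\le Cm$. So all moments of $Q/h$ are bounded. Since $Q/h-1=-(Q/h)(T-M)/Q$, we conclude that $Q/h=1+O_*$.

**Two moments.** The two terms in (25) are uncorrelated. With $\Gamma=m\Sigma$, we have $\operatorname{tr}\Gamma^2=4\rho^2+\rho r^2/(r+2)=\rho(n+O(1))$. Therefore

$$\operatorname{Var}T=\kappa\Bigl(2+\frac{r-2}m\Bigr)^2+\frac{2(m-1)}{m^3}\operatorname{tr}\Gamma^2=\kappa M(M+3)\bigl(1+O(1/m)\bigr), \tag{26}$$

because $(2+V)^2+V=M(M+3)$. Equation (24) gives $\mathbb EN=\rho M(1+O(1/m))$, and $N\le X_1T$ gives $\|N\|_2\le CM$. Hence

$$\frac4m\,\mathbb E\frac N{h^2}=\frac{2\kappa M}{Q^2}\bigl(1+O(m^{-1/2})\bigr). \tag{27}$$

**Risk.** Apply (9) with $f=1/h$. Using (27) and $2\kappa=V-A$,

$$\mathbb E\frac{T-X_1}{h}=V\,\mathbb E\frac{X_1}h-\frac4m\,\mathbb E\frac N{h^2}=\frac{A(V+M)}{Q^2}+O\Bigl(\frac{V}{Q\sqrt m}\Bigr)=\frac AQ\bigl(1+O(m^{-1/2})\bigr).$$

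Also $\mathbb E[T/h^2]=(M/Q^2)(1+O(m^{-1/2}))$. By (21),

$$-\Delta_R=\frac{A^2(2Q-M)}{Q^2}\bigl(1+O(m^{-1/2})\bigr).$$

Substituting $M=1+A+O(1/m)$ proves the first formula in (6).

**Descent.** Let $\mathbb E_w[\,\cdot\,]=\mathbb E[T\,\cdot\,]/M$. Identity (9) with $f=q$ gives $\mathbb E[qX_1]=\mathbb E_wq-\frac{4A}{mM}\mathbb E[N/h^2]$. So, exactly,

$$\frac{\mathcal D_I(S)}{\mathcal D_I(X)}=\frac{(\mathbb E[qX_1])^2}{\mathbb E_wq^2}=(1-\ell_1)^2(1-\ell_2),\qquad \ell_1=\frac{4A\,\mathbb E[N/h^2]}{mM\,\mathbb E_wq},\quad \ell_2=\frac{\operatorname{Var}_wq}{\mathbb E_wq^2}.$$

Here $\ell_1$ is the loss of alignment and $\ell_2$ is the loss from a variable step. We have

$$q-\frac MQ=\frac{A(T-M)}{Qh}=\frac A{Q^2}(T-M)(1+O_*).$$

Since $\mathbb E(T-M)=0$ and $T/M=1+O_*$, it follows that

$$\mathbb E_w\Bigl[q-\frac MQ\Bigr]=O\Bigl(\frac{AM}{Q^2m}\Bigr),\qquad \mathbb E_w\Bigl[\Bigl(q-\frac MQ\Bigr)^2\Bigr]=\frac{A^2}{Q^4}\bigl(\operatorname{Var}T+O(M^2m^{-3/2})\bigr).$$

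By (26), $\operatorname{Var}T$ has order $M^2/m$. Combining these estimates with (26) and (27) gives

$$\ell_1=\frac{2\kappa A}{MQ}\bigl(1+O(m^{-1/2})\bigr),\qquad \ell_2=\frac{\kappa A^2(M+3)}{MQ^2}\bigl(1+O(m^{-1/2})\bigr).$$

Both are nonnegative and $O(1/m)$. Therefore

$$\mathcal L_{r,m}=(2\ell_1+\ell_2)\bigl(1+O(1/m)\bigr)=\frac{\kappa A\,[4Q+A(M+3)]}{MQ^2}\bigl(1+O(m^{-1/2})\bigr).$$

Substituting $M=1+A+O(1/m)$ proves the second formula in (6).

**Bounds for all $r$ and $m$.** The main term for $\mathcal L_{r,m}$ in (6) is within absolute constant factors of $A/[m(1+A)]$, and hence of $r/[m(m+r)]$. So (7) holds for all $r\ge3$ once $m\ge m_0$, where $m_0$ is absolute.

For each of the finitely many $m<m_0$, consider the sequence $r\mapsto\mathcal L_{r,m}\,m(m+r)/r$. Its terms are positive by Theorem 4.3, and by (2) it converges to $m(1-a_m^2/b_m)>0$. It is therefore bounded above and bounded away from zero. This proves (7). □
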